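\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A note on splitting methods for sums of maximal monotone operators:
convergence in every finite dimension does not imply weak convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Eckstein and Svaiter proved convergence of projective splitting provided that the
space is finite-dimensional or the sum of the operators is maximal monotone, and
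Bauschke showed that this proviso can be dropped. We show that for splitting
methods in general, finite-dimensionality cannot be dropped. We construct an
explicit frugal resolvent splitting for three operators that converges on every
solvable problem in every Euclidean space, with residuals $o(k^{-1/2})$. In
$\ell^2$, when it is used to minimize the sum of two Lipschitz convex functions
over a closed convex cone, it can converge weakly to a point that is not a
minimizer, and it can be unbounded although a minimizer exists. We also prove
that, for any frugal splitting that converges in Euclidean spaces, a
dimension-independent stability bound excludes both failures.
\end{abstract}

\noindent
In what follows, $\HH$ stands for a real Hilbert space, $J_A=(\Id+A)^{-1}$, and
$N_K$ is the normal cone operator of a convex set $K$. Standard facts on monotone
operators can be found in \cite{BC}. Real matrices act blockwise on tuples of
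vectors. A \emph{problem} is a tuple $(A_1,\dots,A_m)$ of maximal monotone
operators on $\HH$; it is \emph{solvable} if $A_1+\cdots+A_m$ has a zero. We write
$C$ for the diagonal of $\HH^m$, so that $C^\bot=\{u \mid u_1+\cdots+u_m=0\}$, and
$P_C$ for the projector onto $C$.

A \emph{frugal resolvent splitting} \cite{Ryu,MT} is given by step sizes
$\gamma_i>0$ and real matrices $B,L,U,V$, with $L$ strictly lower triangular. To
each problem it assigns the map $T\colon\HH^d\to\HH^d$ defined by
\begin{equation}\label{e:split}
x_i+\gamma_iu_i=(Bz+Lx)_i,\quad u_i\in A_ix_i\quad(1\le i\le m),\qquad Tz=Uz+Vx.
\end{equation}
Each resolvent is evaluated once, and $x$, $u$, $Tz$ are Lipschitz functions of
$z$. Fixed points are required to encode solutions: for $\HH=\RR$, and hence for
every $\HH$,
\begin{equation}\label{e:enc}
\big\{(x,u)\;\big|\;(\exists z)\ \ z=Uz+Vx\ \text{ and }\
x_i+\gamma_iu_i=(Bz+Lx)_i\ \text{ for all } i\big\}=C\times C^\bot .
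\end{equation}
An \emph{orbit} is a sequence $(z_k,x_k,u_k)_{k\ge0}$ generated by $z_{k+1}=Tz_k$,
and the sequences $(x_{i,k})_k$ are its \emph{shadows}. The splitting
\emph{converges in Euclidean spaces} if $(z_k)$ converges whenever
$\dim\HH<\infty$ and the problem is solvable. The limit is then a fixed point,
and all shadows tend to one zero of the sum.

Two observations will be used repeatedly. First, translating the graphs of the
$A_i$ moves any given fixed point to $(z,x,u)=0$. Second, if a sequence satisfies
the linear equations of the iteration and each set $\{(x_{i,k},u_{i,k})\}_k$ is
monotone, then it is an orbit for any maximal monotone extensions of these sets.
If the sets stay monotone when $(0,0)$ is added, then the problem can be chosen
solvable, with fixed point $0$.

Theorems~\ref{t:finite} and~\ref{t:fail}, which form our main result, concern the
following splitting. Let $\sigma$ be the delay, $(\sigma y)_k=y_{k-1}$, and put
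$\Delta=1-\sigma$ and $c=\sigma+\sigma^{-1}$. A Laurent series $P$ in $\sigma$ with
summable coefficients $\{P\}_n$ acts on sequences by convolution; its adjoint is
$P^*(\sigma)=P(\sigma^{-1})^{\mathsf T}$. Set
\[
\mu=\frac{11+\sqrt{33}}{44}\in\Big(\frac13,\frac12\Big),\qquad
f=\mu+(1-\mu)\sum_{j\ge1}2^{-j}\sigma^j=\frac{2\mu+(1-2\mu)\sigma}{2-\sigma}.
\]
The coefficients of $f$ sum to $1$. Since $2\mu(1-2\mu)=2/11$, we have
\begin{equation}\label{e:rho}
\rho:=ff^*=\frac{7+2c}{11(5-2c)},\qquad \{\rho\}_0=\frac3{11},\qquad
\{\rho\}_n=\frac4{11}\,2^{-|n|}\quad(n\ne0).
\end{equation}
Next, define two scalar polynomials, four rows and two $2\times2$ matrices by
\begin{gather*}
\theta=\tfrac25c,\qquad \psi=\tfrac1{20}(2\sigma^{-3}-\sigma^{-2}),\qquad
E_0=(\psi,\ 1-\theta),\qquad F_0=(\psi,\ -1-\theta),\\
E=\tfrac14\Delta E_0,\qquad F=\tfrac14\Delta F_0,\qquad
\Phi=\sigma^6(\Id-E^*E),\qquad \Psi=\sigma^6(\Id-F^*F).
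\end{gather*}
On the unit circle, $|\theta|\le\frac45$ and $\frac1{20}\le|\psi|\le\frac3{20}$.
Hence, on square summable two-sided sequences, $\psi$ is invertible and $E$, $F$
have norm at most $1$. The rows $E$, $F$ involve only $\sigma^{-3},\dots,\sigma^2$,
so $\Phi$, $\Psi$ involve only $\sigma,\dots,\sigma^{11}$.

Elements of $\HH^2$ are written $y=(y^+,y^-)$. The state is
\[
z_k=(p_{k-1},\dots,p_{k-11},\;q_{k-1},\dots,q_{k-11},\;r_k,s_k)\in\HH^{46},
\]
with $p_j,q_j\in\HH^2$ and $r_k,s_k\in\HH$, and one iteration reads
\begin{equation}\label{e:alg}
\left\{
\begin{aligned}
&y_k=(\Phi p)_k,\qquad v_k=(\Psi q)_k,\\
&a_{1,k}=\mu^{-1}\big(y_k^+-(1-\mu)r_k\big),\qquad
a_{2,k}=v_k^++v_k^-,\qquad a_{3,k}=v_k^+-v_k^-,\\
&x_{1,k}=J_{A_1/2}\,a_{1,k},\qquad x_{2,k}=J_{A_2}a_{2,k},\qquad
x_{3,k}=J_{A_3}a_{3,k},\\
&b_{i,k}=2x_{i,k}-a_{i,k}\quad(i=1,2,3),\\
&p_k=\tfrac12(b_{2,k}+b_{3,k},\ b_{2,k}-b_{3,k}),\qquad
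q_k=\big(\mu b_{1,k}+(1-\mu)s_k,\ -y_k^-\big),\\
&r_{k+1}=\tfrac12(r_k+a_{1,k}),\qquad s_{k+1}=\tfrac12(s_k+b_{1,k}).
\end{aligned}\right.
\end{equation}
This has the form \eqref{e:split}, with $L=0$, $u_1=a_1-b_1$, and
$u_i=\frac12(a_i-b_i)$ for $i=2,3$. The \emph{linear equations} of \eqref{e:alg}
are all those outside its third line. Since $E$ and $F$ annihilate constants,
their constant solutions have $y=p$, $v=q$, $r=a_1$, $s=b_1$ and
\[
a_2=b_1-p^-,\qquad b_2=a_1+p^-,\qquad a_3=b_1+p^-,\qquad b_3=a_1-p^-,
\]
where $a_1$, $b_1$, $p^-$ are arbitrary. Thus $x_1=x_2=x_3=\frac12(a_1+b_1)$,
$u_2+u_3=-u_1$ and $u_2-u_3=-2p^-$, which gives \eqref{e:enc}.

For $w=(a,b)$ and $w'=(a',b')$ in $\HH^2$, put
$[w,w']=\scal a{a'}-\scal b{b'}$ and $[w]=[w,w]$. We abbreviate
\[
w_{i,k}=(a_{i,k},b_{i,k}),\qquad
\tilde w_k=(y_k^+,q_k^+)=\mu w_{1,k}+(1-\mu)(r_k,s_k).
\]
Reflected resolvents are nonexpansive, so $[w_{i,k}-w_{i,l}]\ge0$ along any orbit.

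\begin{lemma}\label{l:energy}
Suppose that the linear equations of \eqref{e:alg} hold for all $k\ge n$. Then,
for $N\ge n$,
\begin{multline*}
\|y_{N+1}\|^2+\|v_{N+1}\|^2
+\sum_{k=n}^N\Big([\tilde w_k]+\tfrac12[w_{2,k}]+\tfrac12[w_{3,k}]\Big)\\
+\sum_{k=n}^{N-3}\big(\|(Ep)_k\|^2+\|(Fq)_k\|^2\big)
\le\sum_{k=n-11}^{n-1}\big(\|p_k\|^2+\|q_k\|^2\big).
\end{multline*}
\end{lemma}

\begin{proof}
From $0\le E^*E\le\Id$ we get $\Phi^*\Phi+E^*E\le\Id$. Apply this to the sequence
that equals $p$ on $[n-11,N]$ and vanishes elsewhere. The result is
\[
\sum_{k=n}^{N+1}\|y_k\|^2+\sum_{k=n}^{N-3}\|(Ep)_k\|^2\le\sum_{k=n-11}^N\|p_k\|^2 .
\]
Add the analogous inequality for $v$, $F$, $q$, and use
$\|y_k\|^2-\|q_k\|^2=[\tilde w_k]$ and
$\|v_k\|^2-\|p_k\|^2=\frac12[w_{2,k}]+\frac12[w_{3,k}]$.
\end{proof}

The weight $\mu$ is tuned so that Lemma~\ref{l:energy}, applied to increments,
controls $[w_{1,k}-w_{1,l}]$ for $|k-l|\ge2$ but not for $|k-l|=1$. In finite
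dimension, a rank bound recovers the missing terms. This is the fourth step of
the next proof.

\begin{theorem}\label{t:finite}
Let $\HH$ be finite-dimensional and let $(A_1,A_2,A_3)$ be any solvable problem on
$\HH$. Then, for every $z_0$, the sequence $(z_k)$ generated by \eqref{e:alg}
converges to a fixed point, its shadows converge to a zero of $A_1+A_2+A_3$, and
$\|z_{k+1}-z_k\|=o(k^{-1/2})$.
\end{theorem}

\begin{proof}
Constants implied by $\lesssim$ may depend on the orbit and on a chosen fixed
point, but never on indices. Set
\[
D_k=\|\Delta y_k\|^2+\|\Delta v_k\|^2,\qquad
\Omega_0=1,\qquad \Omega_k=\tfrac34\Omega_{k-1}+D_k\quad(k\ge1),
\]
so that $\Omega_{k-j}\le(4/3)^j\Omega_k$ for $0\le j\le k$; in particular,
$2^{-k}\le\sqrt{\Omega_k}$. The recursions
\begin{equation}\label{e:rec}
r_{k+1}=\Big(1-\frac1{2\mu}\Big)r_k+\frac{y_k^+}{2\mu},\qquad
s_{k+1}=\frac{s_k+b_{1,k}}2
\end{equation}
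have contraction factors at most $\frac12$, and
$\|\Delta b_{i,k}\|\le\|\Delta a_{i,k}\|$. It follows that, for $k\ge1$,
\begin{equation}\label{e:dom}
\|\Delta r_k\|+\|\Delta s_k\|+\|\Delta w_{i,k}\|+\|\Delta\tilde w_k\|
+\|\Delta p_k\|+\|\Delta q_k\|\lesssim\sqrt{\Omega_k}.
\end{equation}
Write $w_k=w_{1,k}$ for $k\ge0$, $w_k=w_0$ for $k<0$, and $\hat w=fw$. Solving for
$(r_k,s_k)$ gives
\begin{equation}\label{e:init}
\tilde w_k=\hat w_k+2^{-k}w^\circ\quad(k\ge0),\qquad
\text{where }w^\circ=(1-\mu)\big((r_0,s_0)-w_0\big).
\end{equation}
We shall keep track of the nonnegative quantities
\[
g(k,l)=[w_k-w_l],\qquad \Gamma_k=\sum_{\tau\ge2}2^{-\tau}g(k,k-\tau),\qquad
G_N=1+\sum_{k=1}^Ng(k,k-1).
\]
Note that $g(k,l)=0$ for $k,l\le0$. Since $2[w_j,w_l]=[w_j]+[w_l]-g(j,l)$,
summable real coefficients that vanish for large positive indices satisfy
\begin{align}
\Big[\sum_j\alpha_jw_j,\sum_l\alpha'_lw_l\Big]
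&=-\frac12\sum_{j,l}\alpha_j\alpha'_l\,g(j,l)
&&\text{if }\sum_j\alpha_j=\sum_l\alpha'_l=0,\label{e:pol0}\\
\Big[\sum_j\alpha_jw_j\Big]
&=\sum_j\alpha_j[w_j]-\sum_{l<j}\alpha_j\alpha_l\,g(j,l)
&&\text{if }\sum_j\alpha_j=1.\label{e:pol1}
\end{align}

\emph{Step 1: the energy of the increments.} We claim that
\begin{equation}\label{e:step1}
\Omega_k\lesssim\Omega_n\quad(12\le n\le k),\qquad
\sum_{k\ge1}\Gamma_k<\infty,\qquad \sum_{k\ge1}[\Delta w_{2,k}]<\infty .
\end{equation}
We have $\Delta f=\mu-\sum_{j\ge1}h_j\sigma^j$, where $h_1=(3\mu-1)/2$ and
$h_j=(1-\mu)2^{-j}$ for $j\ge2$. Thus $0\le h_j\le2^{-j}$, and \eqref{e:pol0}
gives
\[
[\Delta\hat w_k]=\mu\sum_{\tau\ge1}h_\tau\, g(k,k-\tau)
-\sum_{j,\tau\ge1}h_jh_{j+\tau}\,g(k-j,k-j-\tau).
\]
By \eqref{e:rho},
\[
\mu h_\tau-\sum_{j\ge1}h_jh_{j+\tau}=-\{(2-c)\rho\}_\tau=
\begin{cases}0,&\tau=1,\\ \frac2{11}2^{-\tau},&\tau\ge2.\end{cases}
\]
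Summing over $k$ and collecting the coefficient of each $g(l,l-\tau)$, we obtain
\[
\sum_{k=n}^N[\Delta\hat w_k]\ge\frac2{11}\sum_{k=n}^N\Gamma_k
-\frac43\sum_{l<n}\sum_{\tau\ge1}4^{\,l-n}\,2^{-\tau}g(l,l-\tau).
\]
For $l<n$, \eqref{e:dom} yields
$g(l,l-\tau)\lesssim\tau^2(4/3)^{n-l+\tau}\Omega_n$, so the double sum is
$\lesssim\Omega_n$. Moreover,
$|[\Delta\tilde w_k]-[\Delta\hat w_k]|\lesssim2^{-k}\sqrt{\Omega_k}$ by
\eqref{e:dom} and \eqref{e:init}. The increments of the orbit satisfy the linear
equations for $k\ge1$, and $[\Delta w_{i,k}]\ge0$. Lemma~\ref{l:energy} therefore
shows that, for $12\le n\le N$,
\begin{equation}\label{e:incr}
D_{N+1}+\sum_{k=n}^N\big(\Gamma_k+[\Delta w_{2,k}]\big)
\lesssim\Omega_n+2^{-n}\max_{n\le k\le N}\sqrt{\Omega_k}.
\end{equation}
Let $M=\max_{n\le k\le N+1}\Omega_k$. Then
$M\le\Omega_n+4\max_{n<k\le N+1}D_k\lesssim\Omega_n+\sqrt{\Omega_nM}$, whence
$M\lesssim\Omega_n$. Inserting this into \eqref{e:incr} proves \eqref{e:step1}.
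In particular, all increments are bounded.

\emph{Step 2: the energy relative to a fixed point.} Choose a fixed point and
translate it to $0$; this changes neither $g$ nor the increments. Now
$[w_{i,k}]\ge0$. Since $0\le\{f\}_j\le2^{-j}$, \eqref{e:pol1} gives
\[
[\hat w_k]\ge-\sum_{l\le k}4^{\,l-k}\big(g(l,l-1)+\Gamma_l\big).
\]
Also $\|\tilde w_k\|\lesssim k+1$, so
$|[\tilde w_k]-[\hat w_k]|\lesssim(k+1)2^{-k}$. Hence there are
$\varepsilon_k\ge0$ with
\begin{equation}\label{e:eps}
[\tilde w_k]\ge-\varepsilon_k\qquad\text{and}\qquad
\sum_{k=0}^N\varepsilon_k\lesssim G_N .
\end{equation}
Lemma~\ref{l:energy} now yields
\begin{gather}
\|y_{N+1}\|^2+\|v_{N+1}\|^2\le\|z_n\|^2+\sum_{k=n}^N\varepsilon_k
\qquad(0\le n\le N),\label{e:fejer}\\
\sum_{k=0}^{N-3}\big(\|(E_0\Delta p)_k\|^2+\|(F_0\Delta q)_k\|^2\big)
\lesssim G_N.\label{e:diss}
\end{gather}

\emph{Step 3: $G_N$ controls all increments.} We claim that
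\begin{equation}\label{e:step3}
\sum_{k=1}^N\Omega_k\lesssim G_N.
\end{equation}
Let $p',q',y',v'$ equal $\Delta p,\Delta q,\Delta y,\Delta v$ on $[1,N]$ and
vanish elsewhere. In this step, norms and inner products of sequences are those
of square summable sequences on $\ZZ$, and $\approx$ means that the difference has
norm $\lesssim\sqrt{G_N}$. Truncation affects a Laurent polynomial relation at a
bounded number of indices, and there by a bounded amount. So \eqref{e:diss} gives
$E_0p'\approx0$ and $F_0q'\approx0$, and then
\[
y'\approx\Phi p'\approx\sigma^6p',\qquad v'\approx\Psi q'\approx\sigma^6q',\qquad
E_0y'\approx0 .
\]
Define $\xi$ by $\psi\xi=(q')^-=-(y')^-$. Because $\psi$ is invertible, the
relations $E_0y'\approx0$ and $F_0q'\approx0$ become
\begin{equation}\label{e:xi}
y'\approx\big((1-\theta)\xi,\,-\psi\xi\big),\qquad
q'\approx\big((1+\theta)\xi,\,\psi\xi\big).
\end{equation}
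Put $\pi=(2c^2-c+10)/16$. As $\psi+\psi^*=(2c^3-c^2-6c+2)/20$, we have
$2\theta+\psi+\psi^*=\frac1{10}+2\theta\pi$. Consider
\begin{align*}
Q_1&=\scal{\pi(y')^+}{(y')^+}-\scal{\pi(q')^+}{(q')^+},\\
Q_2&=\|(v')^++(v')^-\|^2-\|(p')^++(p')^-\|^2=\sum_{k=1}^N[\Delta w_{2,k}].
\end{align*}
Up to errors $\lesssim\sqrt{G_N}\,\|\xi\|+G_N$, \eqref{e:xi} shows that $Q_1$
equals $-4\scal{\theta\pi\xi}{\xi}$ and that $Q_2$ equals
\[
\|(1+\theta+\psi)\xi\|^2-\|(1-\theta-\psi)\xi\|^2
=\tfrac15\|\xi\|^2+4\scal{\theta\pi\xi}{\xi}.
\]
Consequently $\|\xi\|^2\lesssim|Q_1|+Q_2+G_N$. Here $Q_2\lesssim1$ by
\eqref{e:step1}. The number $Q_1$ is a fixed linear combination of the sums
$\sum_{k=j+1}^N[\Delta\tilde w_k,\Delta\tilde w_{k-j}]$ with $j=0,1,2$. By
\eqref{e:init}, replacing $\tilde w$ with $\hat w$ changes these sums by a bounded
amount, and by \eqref{e:pol0},
\[
\big|[\Delta\hat w_k,\Delta\hat w_{k-j}]\big|
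\lesssim\sum_{l\le k}4^{\,l-k}\big(g(l,l-1)+\Gamma_l\big).
\]
So $|Q_1|\lesssim G_N$, and thus $\|\xi\|^2\lesssim G_N$. It follows that
$\sum_{k=1}^ND_k=\|y'\|^2+\|v'\|^2\lesssim G_N$, which implies \eqref{e:step3}.

\emph{Step 4: $G_N$ is bounded.} Let $\nu=2\dim\HH$, $W\ge1$ and $n\ge12$. The
symmetric $W\times W$ matrix with entries
\[
[\Delta w_k,\Delta w_l],\qquad k,l\in\{n,n+3,\dots,n+3(W-1)\},
\]
is a difference of two Gram matrices in $\HH$, so its rank is at most $\nu$. By
the Cauchy--Schwarz inequality for the nonzero eigenvalues, its trace is at most
$\sqrt\nu$ times its Frobenius norm. The diagonal entries are
$g(k,k-1)\lesssim\Omega_n$, by \eqref{e:dom} and \eqref{e:step1}. The off-diagonal
entries
\[
\tfrac12\big(g(k-1,l)+g(k,l-1)-g(k,l)-g(k-1,l-1)\big)
\]
involve $g$ only at pairs of indices whose distance lies between $2$ and $3W$.
Therefore
\[
\sum_{j=0}^{W-1}g(n+3j,n+3j-1)\le
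M_0\sqrt{\nu W}\,\Omega_n+M_W\sum_{k=n}^{n+3W}\Gamma_k ,
\]
where $M_0$ is independent of $n$ and $W$, and $M_W$ is independent of $n$. Sum
over $12\le n\le N$. On the left, each $g(k,k-1)$ with $3W+9\le k\le N$ occurs $W$
times. By \eqref{e:step1} and \eqref{e:step3},
\[
W\,G_N\le M_0'\sqrt{\nu W}\,G_N+M_W',
\]
with $M_0'$ independent of $N$ and $W$, and $M_W'$ independent of $N$. Fixing
$W>\nu(M_0')^2$ shows that $\sup_NG_N<\infty$.

\emph{Step 5: convergence.} Now $\sum_k\Omega_k<\infty$. Together with the first
part of \eqref{e:step1}, this gives $k\Omega_k\to0$, and so
$\|z_{k+1}-z_k\|=o(k^{-1/2})$ by \eqref{e:dom}. Furthermore,
$\sum_k\varepsilon_k<\infty$, whichever fixed point was chosen in Step~2. By
\eqref{e:fejer}, the sequences $y$ and $v$ are bounded. By \eqref{e:rec} and
$\|b_{i,k}\|\le\|a_{i,k}\|$, so is $(z_k)$. It therefore has a cluster point, which
is a fixed point because $T$ is continuous. Use this fixed point in Step~2, and let
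$n\to\infty$ in \eqref{e:fejer} along a subsequence with $z_n\to0$. We get
$y_k\to0$ and $v_k\to0$. Appealing again to \eqref{e:rec} and
$\|b_{i,k}\|\le\|a_{i,k}\|$, we conclude that $z_k\to0$.
\end{proof}

In infinite dimension the same iteration has a travelling wave. Let
$e=(e_k)_{k\in\ZZ}$ be the standard basis of $\ell^2(\ZZ)$, let $K_0$ be the cone of
nonnegative elements of $\ell^2(\ZZ)$, and put $\delta=8/55$.

\begin{lemma}\label{l:wave}
There are Lipschitz sublinear functions $\chi_2,\chi_3\colon\ell^2(\ZZ)\to[0,\infty)$
and an orbit of \eqref{e:alg} for the problem
$(N_{K_0},\partial\chi_2,\partial\chi_3)$ such that $(z_k,x_k,u_k)$ converges weakly
to $0$ and, for all $k$,
\[
x_{1,k}=e_k,\qquad \chi_2(x_{2,k})=\chi_3(x_{3,k})=\delta .
\]
\end{lemma}

\begin{proof}
Let $\xi=fe$, and define two-sided sequences by
\begin{gather*}
y=\big((1-\theta)\xi,\,-\psi\xi\big),\qquad q=\big((1+\theta)\xi,\,\psi\xi\big),
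\qquad p=\sigma^{-6}y,\qquad v=\sigma^6q,\\
a_1=(1-\theta)e,\qquad b_1=(1+\theta)e,\qquad
r=\frac{\sigma}{2-\sigma}\,a_1,\qquad s=\frac{\sigma}{2-\sigma}\,b_1,\\
a_i=\sigma^6(1+\Theta_i)\xi,\qquad b_i=\sigma^{-6}(1-\Theta_i)\xi\qquad(i=2,3),
\end{gather*}
where $\Theta_2=\theta+\psi$ and $\Theta_3=\theta-\psi$. Set
$x_i=\frac12(a_i+b_i)$. Since $E_0p=0$ and $F_0q=0$, the linear equations of
\eqref{e:alg} hold. Each of these sequences consists of the successive translates
of fixed elements of $\ell^2(\ZZ)$, so it tends weakly to $0$. The projection of
$a_{1,k}=e_k-\frac25(e_{k-1}+e_{k+1})$ onto $K_0$ is $e_k=x_{1,k}$, as required for
the first operator.

Fix $i\in\{2,3\}$ and write $\Theta=\Theta_i=\theta\pm\psi$. We claim that
$u_i=\frac12(a_i-b_i)$ satisfies
\begin{equation}\label{e:corr}
\scal{x_{i,k}}{u_{i,l}}\le\scal{x_{i,k}}{u_{i,k}}=\delta\qquad(k,l\in\ZZ).
\end{equation}
For scalar Laurent series $P$ and $Q$ we have
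$\scal{(Pe)_k}{(Qe)_l}=\{PQ^*\}_{k-l}$. Hence, with $n=k-l$,
\[
4\scal{x_{i,k}}{u_{i,l}}=\{S\}_n+\{X\}_{-n}-\{X\}_n,
\]
where
\[
S=\tfrac85c\rho\pm2(\psi+\psi^*)\rho,\qquad
X=\sigma^{12}(1+\Theta)(1-\Theta^*)\rho .
\]
By \eqref{e:rho}, the coefficients of $\frac85c\rho$ equal $\frac{32}{55}$ for
$|n|\le1$ and $\frac{16}{11}2^{-|n|}$ for $|n|\ge2$. Those of
$2(\psi+\psi^*)\rho$ vanish for $|n|\le1$, and they never exceed
$2\cdot\frac6{20}\cdot\frac3{11}=\frac9{55}$ in modulus. Next, since
$5-2c=(2-\sigma)(2-\sigma^{-1})$ and $\psi^*=\sigma^3(2-\sigma^{-1})/20$,
\[
(1-\Theta^*)\rho=\frac{7+2c}{55}\mp\psi^*\rho
=\frac{7+2c}{55}\mp\frac{\sigma^3(7+2c)}{220(2-\sigma)} .
\]
This series contains no power of $\sigma$ below $\sigma^{-1}$, and $1+\Theta$
contains none below $\sigma^{-3}$. So $\{X\}_n=0$ for $n<8$, and in all cases
\[
|\{X\}_n|\le\Big(1+\frac45+\frac3{20}\Big)
\Big(\frac7{55}+\frac3{20}\cdot\frac3{11}\Big)<\frac13 .
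\]
Altogether, $4\scal{x_{i,k}}{u_{i,l}}$ equals $\frac{32}{55}$ for $|n|\le1$, is at
most $\frac{29}{55}$ for $2\le|n|\le7$, and is at most
$\frac1{176}+\frac9{55}+\frac13<\frac{32}{55}$ for $|n|\ge8$. This proves
\eqref{e:corr}.

Define $\chi_i(x)=\sup_{l\in\ZZ}\scal x{u_{i,l}}$. This function is sublinear and
Lipschitz, and it is nonnegative because $(u_{i,l})_l$ tends weakly to $0$. By
\eqref{e:corr}, the supremum at $x_{i,k}$ equals $\delta$ and is attained at $l=k$.
Hence $u_{i,k}\in\partial\chi_i(x_{i,k})$, that is,
$x_{i,k}=J_{\partial\chi_i}a_{i,k}$.
\end{proof}

\begin{lemma}\label{l:escape}
Consider a frugal resolvent splitting that converges in Euclidean spaces, and
continuous nondecreasing functions $A_1,\dots,A_m\colon\RR\to\RR$ whose sum is
negative everywhere. Then every shadow of every orbit is unbounded.
\end{lemma}

\begin{proof}
Suppose that $x_{i,k}\le R$ for all $k$. Adding $N_{(-\infty,R+1]}$ to $A_i$ leaves
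the orbit unchanged and produces a problem whose only solution is $R+1$. Thus
$x_{i,k}\to R+1$, a contradiction.
\end{proof}

\begin{theorem}\label{t:fail}
Let $\HH=\ell^2(\ZZ)\times\RR$ and $K=K_0\times\RR$. For each of the following
statements there are Lipschitz convex functions
$\varphi_2,\varphi_3\colon\HH\to\RR$ such that $\varphi_2+\varphi_3$ attains its
minimum over $K$, and an orbit of \eqref{e:alg} for the problem
$(N_K,\partial\varphi_2,\partial\varphi_3)$, for which the statement holds.
\begin{enumerate}
\item[\rm(i)] The sequence $(z_k)$ converges weakly, and the three shadows converge
weakly to a common point that does not minimize $\varphi_2+\varphi_3$ over $K$.
\item[\rm(ii)] The three shadows are unbounded.
\end{enumerate}
In both cases, $N_K+\partial\varphi_2+\partial\varphi_3$ is maximal monotone and has
a zero.
\end{theorem}

\begin{proof}
The last sentence follows from the sum rule, since $\varphi_2$ and $\varphi_3$ are
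continuous. Let $\chi_i$ and $(z_k,x_k,u_k)$ be as in Lemma~\ref{l:wave}.

(i): Put $\varphi_i(x,t)=\max\{\chi_i(x),\,\delta|t-1|\}$. The first entry of the
maximum is active at $(x_{i,k},0)$, so
$(u_{i,k},0)\in\partial\varphi_i(x_{i,k},0)$. Hence the travelling wave, extended by
$0$ in the last coordinate, is an orbit. It converges weakly to $0$. But
$\varphi_2+\varphi_3\ge0$ takes the value $2\delta$ at $(0,0)$ and the value $0$ at
$(0,1)\in K$.

(ii): The function $\eta(t)=\delta(\sqrt{1+t^2}-t)$ is positive, convex and
Lipschitz, with $\eta'<0$ and $\eta(0)=\delta$. Put
$\varphi_i(x,t)=\max\{\chi_i(x)+\eta(t),\,\delta\}$. Both functions attain their
minimum $\delta$ at $(0,0)\in K$. For every $t$, the first entry of the maximum is
active at $(x_{i,k},t)$, so
$(u_{i,k},\eta'(t))\in\partial\varphi_i(x_{i,k},t)$. Pairing the travelling wave
with any orbit for the problem $(0,\eta',\eta')$ on $\RR$ therefore gives an orbit
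in $\HH$. Its shadows are unbounded by Theorem~\ref{t:finite} and
Lemma~\ref{l:escape}.
\end{proof}

We now turn to arbitrary frugal splittings. The next lemma says that the
mechanism behind Theorem~\ref{t:fail}(ii) is always available when a bounded orbit
fails to slow down.

\begin{lemma}\label{l:stationary}
Consider a frugal resolvent splitting that converges in Euclidean spaces. Suppose
that some bounded orbit in some Hilbert space satisfies
\[
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\|z_{k+1}-z_k\|^2>0 .
\]
Then some solvable problem in a separable Hilbert space has an unbounded orbit.
\end{lemma}

\begin{proof}
Let $\nu=d+2m$, and denote the components of $\omega_k=(z_k,x_k,u_k)$ by
$\omega_k^1,\dots,\omega_k^\nu$. Along a suitable sequence of $N$, the upper limit
is attained and all averages
$\frac1N\sum_{j<N}\scal{\omega^\alpha_{j+k}}{\omega^\beta_{j+l}}$ converge. The
limits depend only on $\alpha$, $\beta$ and $k-l$, and they form a positive
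semidefinite kernel. Hence they are the inner products of the components of a
sequence $(R^k\bar\omega)_{k\in\ZZ}$, where $R$ is an orthogonal operator on a
separable Hilbert space $\HH_0$. From now on, $\omega_k=(z_k,x_k,u_k)$ denotes this
new sequence. Being expressible through inner products, the linear equations of
the iteration persist, and so do the inequalities
\[
g_i(k-l):=\scal{x_{i,k}-x_{i,l}}{u_{i,k}-u_{i,l}}\ge0 .
\]
Moreover $z_1\ne z_0$. These properties survive when we subtract from each
component its projection onto the fixed space of $R$. By the mean ergodic theorem,
$X_N=\sum_{k=1}^Nx_k$ and $Y_N=\sum_{k=1}^Nu_k$ then have norm $o(N)$. With
$\delta_i=\scal{x_{i,0}}{u_{i,0}}$,
\begin{equation}\label{e:double}
\sum_{k,l=1}^Ng_i(k-l)=2N^2\delta_i-2\scal{X_{i,N}}{Y_{i,N}},
\end{equation}
so $\delta_i\ge0$ for every $i$.

Assume that all $\delta_i$ vanish. By \eqref{e:enc}, $P_{C^\bot}x_k$ and $P_Cu_k$
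are fixed linear functions of $z_{k+1}-z_k$. Thus $P_{C^\bot}X_N$ and $P_CY_N$ are
bounded, and
\[
\scal{X_N}{Y_N}=\scal{P_CX_N}{P_CY_N}+\scal{P_{C^\bot}X_N}{P_{C^\bot}Y_N}=o(N).
\]
Summing \eqref{e:double} over $i$ gives $(N-\tau)g_i(\tau)=o(N)$ for each
$\tau\ge1$. So $g_i\equiv0$, that is,
\begin{equation}\label{e:skew}
\scal{x_{i,k}}{u_{i,l}}+\scal{u_{i,k}}{x_{i,l}}=0\qquad(k,l\in\ZZ).
\end{equation}
By the spectral theorem,
\[
\scal{\omega_k^\alpha}{\omega_l^\beta}
=\int\zeta^{k-l}\scal{\hat\omega^\alpha(\zeta)}{\hat\omega^\beta(\zeta)}_{\mathbb C^\nu}
\,d\lambda(\zeta),
\]
where $\lambda$ is a nonzero finite measure on the unit circle with no atom at $1$,
and $\hat\omega(\zeta)=(\hat z,\hat x,\hat u)(\zeta)$ is a unit vector of
$(\mathbb C^\nu)^\nu$. For $\lambda$-almost every $\zeta$, the sequence
$(\zeta^k\hat\omega(\zeta))_k$ satisfies the linear equations, because the squared
defects have integral $0$. Also
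$\operatorname{Re}\scal{\hat x_i(\zeta)}{\hat u_i(\zeta)}=0$ almost everywhere, by
\eqref{e:skew} and the uniqueness of Fourier coefficients. Fix such a $\zeta\neq1$.
The sets $\{(t\hat x_i,t\hat u_i)\mid t\in\mathbb C\}$ are monotone in
$\mathbb C^\nu=\RR^{2\nu}$ and contain $(0,0)$. So $(\zeta^k\hat\omega)_k$ is an
orbit of a solvable problem in a Euclidean space. It does not converge, which is a
contradiction.

Hence $\delta_j>0$ for some $j$. On $\RR$, take $A_j(t)=-\delta_j\exp(-t)$ and
$A_i=0$ for $i\ne j$, and let $(z_k',x_k',u_k')$ be an orbit. It is unbounded by
Lemma~\ref{l:escape}, and $x'_{i,k}u'_{i,k}\ge-\delta_i$ for all $i$ and $k$. In
$\HH_0\times\RR$, the points $\big((x_{i,k},x_{i,k}'),(u_{i,k},u'_{i,k})\big)$,
$k\ge0$, together with $(0,0)$, therefore form a monotone set for each $i$. Pairing
the two sequences gives an unbounded orbit of a solvable problem.
\end{proof}

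\begin{theorem}\label{t:stable}
For a frugal resolvent splitting that converges in Euclidean spaces, the following
are equivalent.
\begin{enumerate}
\item[\rm(i)] There is a constant $\kappa$, independent of the dimension, such that
$\|z_k-\bar z\|\le\kappa\|z_0-\bar z\|$ for all orbits, all $k$ and all fixed points
$\bar z$ of all problems in Euclidean spaces.
\item[\rm(ii)] Every orbit of every solvable problem in $\ell^2$ is bounded.
\item[\rm(iii)] Every orbit of every solvable problem in every Hilbert space is
bounded, and $z_{k+1}-z_k\to0$ along a set of indices of density one. Along this
set, all weak cluster points of $(z_k)$ are fixed points, and all weak cluster
points of the shadows are zeros of $A_1+\cdots+A_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii).

If (i) fails, then translation and scaling provide, for every $n\ge1$, a Euclidean
problem with fixed point $0$ and an orbit with $\|z_0\|\le2^{-n}$ and
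$\sup_k\|z_k\|\ge n$. The Hilbert direct sum of these problems is a solvable
problem, since resolvents act coordinatewise and fix $0$. The direct sum of the
orbits is an unbounded orbit, so (ii) fails.

Now assume (i). In any Hilbert space, the data of a fixed point and of finitely
many iterations span a finite-dimensional subspace, and there they are produced by
a Euclidean problem. So the inequality in (i) holds in every Hilbert space. By
Lemma~\ref{l:stationary}, $\|z_{k+1}-z_k\|^2\to0$ in the Ces\`aro sense, and hence
along a set of density one. Along this set $P_{C^\bot}x_k\to0$ and $P_Cu_k\to0$, by
\eqref{e:enc}. According to \cite[Corollary~3]{B09}, every weak limit $(x,u)$ of
points $(x_k,u_k)$ with these two properties and with $u_{i,k}\in A_ix_{i,k}$ lies
in $C\times C^\bot$ and satisfies $u_i\in A_ix_i$. The linear equations pass to weak
limits. Thus every weak cluster point $(z,x,u)$ along the set satisfies
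\eqref{e:split} with $Tz=z$, and (iii) follows.
\end{proof}

\begin{corollary}\label{c:fejer}
Consider a frugal resolvent splitting that converges in Euclidean spaces. Suppose
that there is a positive definite $d\times d$ matrix $Q$ such that
$\|Tz-\bar z\|_Q\le\|z-\bar z\|_Q$ for every Euclidean problem, every $z$ and every
fixed point $\bar z$, where $\|z\|_Q^2=\scal z{Qz}$. Then, for every solvable
problem in every Hilbert space, $(z_k)$ converges weakly to a fixed point and the
shadows converge weakly to a zero of the sum.
\end{corollary}

\begin{proof}
The difference of two evaluations of \eqref{e:split} satisfies the linear equations
and $\scal{x_i}{u_i}\ge0$, so it is an evaluation for a Euclidean problem with fixed
point $0$. Hence $T$ is nonexpansive for $\|\cdot\|_Q$ in every Hilbert space, and
$\|z_{k+1}-z_k\|_Q$ is nonincreasing. By Theorem~\ref{t:stable} it tends to $0$. As
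in the preceding proof, every weak cluster point of $(z_k,x_k,u_k)$ then satisfies
\eqref{e:split} with $Tz=z$. Opial's lemma shows that $(z_k)$ converges weakly. Its
limit determines $x$ through \eqref{e:split}, so the bounded sequence $(x_k)$ has
only one weak cluster point.
\end{proof}

\begin{remark}
In \cite{EckSvai09}, either finite dimension or maximality of the sum was assumed,
and \cite{B09} showed that projective splitting needs neither. Weak convergence of
the Douglas--Rachford shadows was established in the same generality soon
afterwards \cite{Sva}. Theorems~\ref{t:finite} and~\ref{t:fail} show that these
results are not instances of a general principle: for \eqref{e:alg}, finite
dimension suffices while maximality of the sum does not. The well-known
counterexamples of \cite{GL,Hundal,BuiCom} separate strong convergence from weak
convergence to a solution. We know of no earlier fixed-coefficient resolvent
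splitting that converges in all Euclidean spaces and loses weak convergence itself.
\end{remark}

\begin{remark}
Ryu \cite{Ryu} defined unconditional convergence in $\RR^n$ and proposed weak
convergence as its infinite-dimensional counterpart. For two operators and $d=1$,
his classification is the same in all dimensions $n\ge2$. By our main result, the
two notions differ for three operators and $d=46$. The Hilbert space convergence
theorems of \cite{MT,ACGN} concern averaged maps $T$. Corollary~\ref{c:fejer} does
not assume averagedness, and Theorem~\ref{t:stable} does not assume any Fej\'er
inequality.
\end{remark}

\begin{remark}
The closest earlier work comes from absolute stability theory. The inequality in
Step~1 of the proof of Theorem~\ref{t:finite} is a multiplier inequality of
Zames--Falb type \cite{ZF,WB}. Kharitenko and Scherer \cite{KS} proved that the
Zames--Falb test is exact for gain bounds that are uniform over all dimensions.
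They build destabilizing nonlinearities from shift-averaged Gram matrices, an idea
that also underlies Lemma~\ref{l:stationary}. Kharitenko \cite{Kh} showed that a
system can fail this test and still be stable for scalar nonlinearities. That
example separates one finite dimension from another, whereas \eqref{e:alg}
separates all finite dimensions from the infinite one. Identity \eqref{e:pol1} is
the computation behind the transportation formula of \cite{BSS}, and the use of
delayed incident and reflected variables follows wave digital filters \cite{Fet}.
\end{remark}

\begin{remark}
Iteration \eqref{e:alg} was designed as a counterexample, and we have not tried to
minimize its memory. Two questions are left open. We do not know whether a frugal
splitting for two operators can behave in the same way. Nor do we know whether
condition (i) of Theorem~\ref{t:stable} implies weak convergence of the whole
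sequence $(z_k)$; it is necessary for this, because weakly convergent sequences are
bounded.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{ACGN} A.~{\AA}kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi,
Splitting the forward-backward algorithm: a full characterization,
arXiv:2504.10999, 2025.

\bibitem{B09} H.H.~Bauschke, A note on the paper by Eckstein and Svaiter on
``General projective splitting methods for sums of maximal monotone operators'',
\emph{SIAM J.\ Control Optim.}\ 48 (2009), 2513--2515; arXiv:0905.3438.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BuiCom} M.N.~B\`ui and P.L.~Combettes, The Douglas--Rachford algorithm
converges only weakly, \emph{SIAM J.\ Control Optim.}\ 58 (2020), 1118--1120.

\bibitem{BSS} R.S.~Burachik, C.A.~Sagastiz\'abal, and B.F.~Svaiter,
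$\varepsilon$-enlargements of maximal monotone operators: theory and applications,
in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing
Methods}, Kluwer, 1999, 25--43.

\bibitem{EckSvai09} J.~Eckstein and B.F.~Svaiter, General projective splitting
methods for sums of maximal monotone operators, \emph{SIAM J.\ Control Optim.}\ 48
(2009), 787--811.

\bibitem{Fet} A.~Fettweis, Wave digital filters: theory and practice,
\emph{Proc.\ IEEE} 74 (1986), 270--327.

\bibitem{GL} A.~Genel and J.~Lindenstrauss, An example concerning fixed points,
\emph{Israel J.\ Math.}\ 22 (1975), 81--86.

\bibitem{Hundal} H.S.~Hundal, An alternating projection that does not converge in
norm, \emph{Nonlinear Anal.}\ 57 (2004), 35--61.

\bibitem{Kh} A.~Kharitenko, Existence of stable Lur'e systems for which the
O'Shea--Zames--Falb stability test fails, arXiv:2607.23599, 2026.

\bibitem{KS} A.~Kharitenko and C.W.~Scherer, On the exactness of a stability test
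for discrete-time Lur'e systems with slope-restricted nonlinearities,
\emph{IEEE Trans.\ Automat.\ Control} 69 (2024), 4851--4858.

\bibitem{MT} Y.~Malitsky and M.K.~Tam, Resolvent splitting for sums of monotone
operators with minimal lifting, \emph{Math.\ Program.}\ 201 (2023), 231--262.

\bibitem{Ryu} E.K.~Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and
impossibility of 3 operator resolvent-splitting, \emph{Math.\ Program.}\ 182
(2020), 233--273.

\bibitem{Sva} B.F.~Svaiter, On weak convergence of the Douglas--Rachford method,
\emph{SIAM J.\ Control Optim.}\ 49 (2011), 280--287.

\bibitem{WB} J.C.~Willems and R.W.~Brockett, Some new rearrangement inequalities
having application in stability analysis, \emph{IEEE Trans.\ Automat.\ Control} 13
(1968), 539--549.

\bibitem{ZF} G.~Zames and P.L.~Falb, Stability conditions for systems with monotone
and slope-restricted nonlinearities, \emph{SIAM J.\ Control} 6 (1968), 89--108.

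\end{thebibliography}

\end{document}
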